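# Hardness of evaluating OR networks via fault-tolerant parity checks

Claude

*Autonomous unpublished manuscript*

## Abstract

An OR network draws independent hidden bits and displays the ORs of certain subsets of them. It is the noiseless case of the two-layer noisy-OR model. Kearns et al. (1994) showed that OR networks of bounded fan-in can be learned with a generator, and that computing their probabilities exactly is #P-hard. This leaves open whether they can be learned with an evaluator, which only needs to be approximately correct on typical samples. We prove that they cannot, assuming that learning parity with noise is hard. The result holds for uniform hidden bits and constant fan-in and fan-out, even if the learner is given the network. Any evaluator found in polynomial time underestimates the probability of almost every sample by a factor of $2^{n^{1-\gamma}}$, where $n$ is the number of observed variables and $\gamma>0$ is any constant. We also show that the posterior probability of a hidden variable is hard to approximate on evidence drawn from the model. The proof realizes noisy, leaky parity checks with OR gates, and then suppresses the noise and the leakage at bounded degree.

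## 1 Introduction

A probabilistic model is used to produce new data, to assign probabilities to given data, and to infer hidden causes. These tasks can differ greatly in difficulty. The two-layer noisy-OR network, which underlies the QMR-DT system for medical diagnosis [SMH+91], is a standard example. Sampling from it is trivial, whereas likelihoods and posteriors are usually approximated, for instance by variational methods [JJ99].

The classical hardness results for inference [Coo90, DL93] concern the worst case, and allow evidence that the model would almost never produce. Learning theory asks for less. In the framework of Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [KMR+94], the learner receives samples and must output a distribution that is close to the target in KL divergence. It may present this distribution by a *generator*, which samples from it, or by an *evaluator*, which computes its probabilities. An evaluator may be badly wrong on rare inputs.

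For one layer of OR gates of bounded fan-in on uniform bits, [KMR+94] gave a polynomial-time algorithm that learns a generator. They also ruled out polynomial-size *exact* evaluators, unless $\#\mathrm P\subseteq \mathrm{P/poly}$. Neither result decides whether the class is learnable with an evaluator. In this paper we show that it is not, assuming the hardness of learning parity with noise (LPN).

The obstacle to such a result is that OR gates hide very little. A gate that outputs $0$ reveals all of its inputs, and the observed variables are positively correlated. A consistent assignment of the hidden variables can be found in linear time. Monotone circuits cannot compute pseudorandom generators at all [GI12]. Nevertheless, we show that their output can look more random than it is.

**Overview.** The reduction has three steps.

1. We encode a linear map over $\mathbb F_2$ by parity checks of bounded degree. The encoding tolerates a constant rate of wrong checks and a constant rate of leaked variables.
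2. We realize these checks by one layer of OR gates, with arbitrarily small constant rates of error and leakage.
3. Applying this to an LPN instance, we obtain an observed variable that is predicted better by an unbounded algorithm than by any efficient one. Repetition turns this gap into a lower bound for evaluators.

**Contributions.**

1. (Section 3) OR networks of constant degree are not learnable with an evaluator, for any fixed bias of the hidden bits (Theorem 3.1 and Corollary 3.2). The lower bound on the KL divergence is close to the trivial upper bound $n$.
2. (Section 3) Posterior marginals in these networks are hard to approximate on average, even to constant additive error (Theorem 3.3).
3. (Section 4) We prove a threshold theorem for parity checks of degree three that handles errors and leakage together (Theorem 4.3).
4. (Section 5) We construct an OR network whose output is indistinguishable from a distribution of larger entropy (Theorem 5.4).

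**Previous work.** The closest work is [KMR+94]. Besides the results above, it shows that a layer of *parity* gates is not learnable with an evaluator under the noisy parity assumption. Such gates compute an LPN instance directly. Naor [Nao96] gave a separation in the opposite direction, where evaluation is easy and generation is hard.

Algorithms that recover OR or noisy-OR networks under various conditions appear in [KM98, NZ11, HS13, AGMR17]. Our results show that recovering the network does not make evaluation or inference tractable.

Average-case hardness of posterior sampling is known for diffusion models, which can represent a one-way function directly [GJP+24]. In group testing, which is inference in an OR network, there are lower bounds against low-degree polynomials for random designs with growing pools [CGH+22]. We know of no earlier average-case hardness result for OR networks that holds against all efficient algorithms under a standard assumption.

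**Cryptography and fault tolerance.** Several ingredients have a long history. Our initial system of checks follows the local encodings of linear maps of Applebaum, Ishai and Kushilevitz [AIK09]. Repetition against errors goes back to von Neumann [vN56], and additive sharing against leakage was developed in [ISW03, Ajt11, AIS18]. Recursive use of a constant-size encoding is the method of [AB97, AIS18], and our sparse random sets are the locally stochastic noise of quantum fault tolerance. Pseudoentropy and its amplification by repetition come from [HILL99]; see [Wee04] for the connection with compression. We prove the versions that we need.

**Notation.** Logarithms are in base $2$. We write $\mathrm{Ent}$ for Shannon entropy, $h_2$ for binary entropy, $|e|$ for Hamming weight, and $e_S$ for the restriction of a vector to $S$.

All objects are indexed by a parameter $d\to\infty$. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(d)$, and *negligible* means $d^{-\omega(1)}$. We write $Y\approx Y'$ if every efficient test distinguishes $Y$ from $Y'$ with negligible advantage. Our reductions sample from finitely many fixed laws with Poisson tails. This can be done efficiently with negligible error, which we ignore.

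## 2 Background

An *OR network* with bias $p\in(0,1)$ is a bipartite graph $\Gamma$ between hidden variables $H_1,\dots,H_m$ and observed variables $X_1,\dots,X_n$. The $H_j$ are independent $\mathrm{Bernoulli}(p)$ bits, and
$$X_i=\bigvee_{j\in \mathrm{pa}(i)}H_j .$$
We denote the law of $X$ by $P_\Gamma$. The *degree* of $\Gamma$ is the largest degree of a vertex, hidden or observed. The OR-gate distributions of [KMR+94] are the case $p=1/2$.

### 2.1 Assumptions

We make one computational assumption.

**Assumption 2.1 (LPN).** There is a constant $\nu\in(0,1/2)$ such that the following holds for every fixed positive integer $a$. Let $A\in\mathbb F_2^{ad\times d}$, $u\in\mathbb F_2^d$ and $b\in\mathbb F_2^{ad}$ be uniform, and let $e$ have independent $\mathrm{Bernoulli}(\nu)$ coordinates. Then $(A,Au+e)\approx(A,b)$.

This follows from the hardness of recovering $u$ from polynomially many noisy equations [BFKL93, KSS10]. We use it in its familiar dual form.

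**Observation 2.2.** Under Assumption 2.1, fix $a\ge4$ and let $B^\circ$ be a uniform $(a-3)d\times(a-1)d$ matrix. Then $(B^\circ,B^\circ e)\approx(B^\circ,\sigma)$, where $e$ has independent $\mathrm{Bernoulli}(\nu)$ coordinates and $\sigma$ is uniform.

*Proof.* Given $(A,b)$ with $(a-1)d$ rows, draw the rows of $B^\circ$ independently and uniformly from the left kernel of $A$. Output $(B^\circ,B^\circ b)$.

The kernel has dimension at least $(a-2)d$, so $B^\circ$ has full row rank except with probability $2^{-d}$. Its law is invariant under right multiplication by invertible matrices. Hence it is within negligible statistical distance of uniform. If $b=Au+e$, then $B^\circ b=B^\circ e$. If $b$ is uniform and $B^\circ$ has full row rank, then $B^\circ b$ is uniform. ∎

### 2.2 Evaluators

**Definition 2.3.** An *evaluator* is a Boolean circuit that computes a nonnegative rational number $\widehat P(x)$ for each $x\in\{0,1\}^n$, with $\sum_x\widehat P(x)\le1$. A class of distributions is *learnable with an evaluator* if some algorithm, given samples from any $P$ in the class, runs in time $\mathrm{poly}(n,1/\varepsilon)$ and with probability at least $2/3$ outputs an evaluator satisfying
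$$\mathrm{KL}(P\,\|\,\widehat P)=\mathbb E_{X\sim P}\log\frac{P(X)}{\widehat P(X)}\le\varepsilon .$$

**Remark 2.4.** Allowing total mass below $1$ only strengthens a lower bound. The definition covers autoregressive models and deterministic variational lower bounds on a likelihood. By Kraft's inequality it also covers prefix-free compressors.

## 3 Hardness of evaluation and diagnosis

Our main result applies even to algorithms that know the network.

**Theorem 3.1.** Suppose Assumption 2.1 holds. For every $p\in(0,1)$ there is a constant $k$ with the following property. For every $\gamma\in(0,1)$, one can sample in polynomial time an OR network $\Gamma$ with bias $p$, degree at most $k$ and $n=d^{\Theta(1)}$ observed variables, such that for every efficient algorithm that maps $\Gamma$ to a circuit $\widehat P$,
$$\mathbb P\Big(\widehat P\text{ is an evaluator and }\ \widehat P(X)\ge 2^{-n^{1-\gamma}}P_\Gamma(X)\Big)\longrightarrow0 .$$
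The probability is over $\Gamma$, the coins of the algorithm, and a fresh sample $X\sim P_\Gamma$.

**Corollary 3.2.** In Theorem 3.1, with probability $1-o(1)$, either $\widehat P$ is not an evaluator or
$$\mathrm{KL}(P_\Gamma\,\|\,\widehat P)\ge \tfrac12 n^{1-\gamma}\qquad\text{and}\qquad \sum_x\min\{P_\Gamma(x),\widehat P(x)\}=o(1).$$
In particular, under Assumption 2.1 there is a constant $k$ such that OR-gate distributions of fan-in $k$ are not learnable with an evaluator.

*Proof.* Let $E=\{x:\widehat P(x)<2^{-n^{1-\gamma}}P_\Gamma(x)\}$, so that $\widehat P(E)\le2^{-n^{1-\gamma}}$. By Markov's inequality, with probability $1-o(1)$, either $\widehat P$ is not an evaluator or $P_\Gamma(E)=1-o(1)$.

In the latter case the sum of minima is at most $P_\Gamma(E^c)+\widehat P(E)=o(1)$. The log-sum inequality gives $\mathrm{KL}(P_\Gamma\|\widehat P)\ge P_\Gamma(E)\,n^{1-\gamma}-1$. Finally, an algorithm that knows $\Gamma$ can draw samples and run any learner on them. ∎

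For a normalized evaluator, the second bound says that the total variation distance tends to $1$. The same construction also shows that diagnosis is hard on typical cases.

**Theorem 3.3.** Suppose Assumption 2.1 holds. For every $p\in(0,1)$ there are constants $k$ and $c_1>0$ with the following property. One can sample in polynomial time an OR network $\Gamma$ with bias $p$ and degree at most $k$, together with a hidden variable $H_j$, such that every efficient algorithm $\mathcal A$ satisfies
$$\mathbb E\,\big|\mathcal A(\Gamma,j,X)-\mathbb P_\Gamma(H_j=1\mid X)\big|\ge c_1$$
for all large $d$, where $X\sim P_\Gamma$.

Both theorems apply to the class of noisy-OR networks, since it contains the OR networks. Sections 4 and 5 describe the two parts of the construction. Complete proofs are in Appendices A–C.

## 4 Protecting a linear map by local checks

We want to reveal a product $Be$ while hiding the rest of $e$. Our only means will be local parity checks, some of which are wrong and some of which expose their variables.

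### 4.1 Threshold result

**Definition 4.1.** A *parity system* consists of variables, checks, a bipartite graph of maximum degree $3$ between them, and a coefficient $\alpha_{cv}\in\{0,1\}$ on each edge. The graph without the coefficients is the *wiring*, and we write $v\in c$ for adjacency.

Some variables, indexed by $[s]$, are *inputs*, and the others are *free*. Each input belongs to exactly one check, with coefficient $1$. No check contains two inputs. An assignment $x$ over $\mathbb F_2$ has check values
$$(\partial x)_c=\sum_{v\in c}\alpha_{cv}x_v .$$
It is *null* if $\partial x=0$.

**Definition 4.2.** A random set $F$ is *$\delta$-sparse* if $\mathbb P(S\subseteq F)\le\delta^{|S|}$ for every set $S$.

**Theorem 4.3.** There are absolute constants $\delta_0,C>0$ such that, given $B\in\mathbb F_2^{r\times s}$, one can construct in polynomial time a parity system $\Sigma_B$ with inputs $[s]$ and the following properties. Its wiring depends only on $(r,s)$.

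- **(a) Leaks.** Every set $J$ of variables determines a set $\psi(J)\subseteq[s]$ that contains the inputs in $J$. It is computable in polynomial time from $J$ and the wiring. Every vector of $\ker B$ that vanishes on $\psi(J)$ is the input part of a null assignment that vanishes on $J$.
- **(b) Errors.** There is a decoder $\mathrm{Dec}_B$, and every set $F$ of checks determines a set $\varphi(F)\subseteq[s]$, as follows. If $y$ agrees with $\partial x$ outside $F$, then $\mathrm{Dec}_B(y)=Be^*$ for some $e^*$ that agrees with the input part of $x$ outside $\varphi(F)$.
- **(c) Sparsity.** If $\delta\le\delta_0$ and $J,F$ are $\delta$-sparse, then $\mathbb P(i\in\psi(J))\le C\delta$ and $\mathbb P(i\in\varphi(F))\le C\delta$ for every $i\in[s]$.

Thus faults spread over the whole system only leak or corrupt a small fraction of the inputs.

### 4.2 Ideas behind the construction

We alternate two transformations. The first copies each free variable and repeats the checks. Up to constants, it squares the error rate and preserves the leakage rate. The second splits each free variable into shares and each check into masked pieces. Up to constants, it squares the leakage rate and preserves the error rate.

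Both are built on a fixed graph of degree three, so the degree never grows. Below a threshold, one round of the two transformations halves both rates and multiplies the size by a constant. Logarithmically many rounds then suffice. The details are in Appendix A.

## 5 Realizing parity checks by OR gates

A single OR gate cannot compute a parity, but a row of OR gates can count. If a few balls are thrown into many bins, the number of occupied bins usually equals the number of balls. The occupied bins do not show who threw which ball.

### 5.1 The network

Fix a parity system, an integer $M$, and three rates $\lambda_{\rm in},\lambda_{\rm fr},\Lambda>0$. Put $\lambda_v=\lambda_{\rm in}$ for inputs and $\lambda_v=\lambda_{\rm fr}$ for free variables. Draw independent counts $N_v\sim\mathrm{Poisson}(\lambda_v)$ and $Z_c\sim\mathrm{Poisson}(\Lambda)$. For each check $c$, throw
$$K_c=\sum_{v\in c}\alpha_{cv}N_v+2Z_c \tag{1}$$
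balls independently and uniformly into $M$ bins reserved for $c$. Let $X$ record which bins are occupied. Let $U=\mathbf 1[N_1\ge1]$, where $N_1$ is the count of the first input.

**Lemma 5.1.** Let $q\in(0,1)$ and $w=-\ln(1-q)$. If the three rates are integer multiples of $M^3w$, then $(X,U)$ is the observed vector of an OR network with bias $q$. Its degree is bounded in terms of $q$, $M$ and the rates.

*Proof.* For each variable $v$ and each $(\ell_1,\ell_2,\ell_3)\in[M]^3$, create $\lambda_v/(M^3w)$ hidden variables. For $j=1,2,3$, connect them to bin $\ell_j$ of the $j$th check of $v$, whenever that check exists and the coefficient is $1$. For each check $c$ and each $(\ell_1,\ell_2)\in[M]^2$, create $\Lambda/(M^2w)$ hidden variables connected to these bins of $c$. Connect $U$ to all hidden variables created for the first input. The degree bound is clear.

Represent each hidden bit as the indicator that an independent $\mathrm{Poisson}(w)$ number of activations is positive. The activations belonging to $v$ number $\mathrm{Poisson}(\lambda_v)$ in total. Given this total, their triples are independent and uniform. The same holds for the pairs belonging to $c$. This is the process described by (1). ∎

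**Example 5.2.** Consider a check on two variables $u,v$, and let $x_u,x_v$ be the parities of their counts. If $M$ is large, the number of occupied bins is usually $N_u+N_v+2Z_c$, whose parity is $x_u+x_v$. If $\Lambda$ is large, the term $2Z_c$ conceals almost everything else. Collisions cause occasional errors, and imperfect concealment causes occasional leaks.

The next lemma makes this exact. Put $\kappa=\frac12\sqrt{1-2\nu}$.

**Lemma 5.3.** For every $\delta\in(0,1)$ there are an integer $M$ and nonempty open intervals of rates for which the following holds in every parity system. The pair $(X,U)$ can be generated together with an assignment $x$, independent random *flags* on the variables and checks, a set $J$ of variables, and a set $F$ of checks, so that:

- **(a)** The coordinates of $x$ are independent. Inputs are $\mathrm{Bernoulli}(\nu)$ and free variables are uniform. The flags have a fixed probability and are independent of $x$. The set $J$ is efficiently computed from the flags and the wiring. Both $J$ and $F$ are $\delta$-sparse.
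- **(b)** For every $c\notin F$, the number of occupied bins of $c$ has parity $(\partial x)_c$.
- **(c)** Given the flags and $x$, the pair $(X,U)$ is efficiently samplable, and the law of $X$ depends on $x$ only through $(\partial x,x_J)$. If $1\notin J$, then $U$ is conditionally independent of $X$ and is $\mathrm{Bernoulli}(\pi_{x_1})$, for constants $\pi_1=1$ and $\pi_0\le1-\kappa$.

### 5.2 An entropy gap

Put $\beta=(1/2-\nu)/4$, and fix an integer $a$ with $a\,h_2(\nu+3\beta)\le a-4$. From now on,
$$s=ad,\qquad r=(a-3)d,\qquad B\text{ is uniform in }\mathbb F_2^{r\times s}.$$
We apply the construction to $\Sigma_B$.

**Theorem 5.4.** Suppose Assumption 2.1 holds, and let $c_0=\nu(1-\nu)\kappa^2/2$. For every sufficiently small constant $q$, the parameters can be chosen so that $(X,U)$ is the observed vector of an OR network with bias $q$ and constant degree, and the following holds. There is a bit $U'$ such that $(X,U')$ is efficiently samplable given $B$, and:

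- **(a)** $(B,X,U)\approx(B,X,U')$.
- **(b)** $\mathrm{Ent}(U'\mid B,X)\ge\mathrm{Ent}(U\mid B,X)+2c_0$ for all large $d$.
- **(c)** Every efficient $\mathcal A$ with values in $[0,1]$ satisfies $\mathbb E\big(\mathcal A(B,X)-\mathbb P(U=1\mid B,X)\big)^2\ge c_0$ for all large $d$.

An unbounded observer can decode $X$ and usually recover the first input, which helps to predict $U$. An efficient observer faces an LPN instance. Lemma 5.3 and Theorem 5.4 are proved in Appendix B.

## 6 Discussion

Under LPN, one layer of OR gates of constant degree separates the two notions of distribution learning in [KMR+94]. A generator can be learned exactly, while no useful evaluator can be found even when the network is known. Guarantees for likelihood approximation or diagnosis in noisy-OR networks must therefore use more than bounded degree and typical evidence.

Our constant $k$ is very large, and the proof does not decide what happens at fan-in two or three. The networks are specially designed, so the result says nothing about randomly wired ones. We also show only that evaluators are hard to find, which does not exclude that small ones exist. These three questions remain open.

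## References

- [AB97] D. Aharonov, M. Ben-Or. Fault-tolerant quantum computation with constant error. STOC 1997.
- [AGMR17] S. Arora, R. Ge, T. Ma, A. Risteski. Provable learning of noisy-OR networks. STOC 2017.
- [AIK09] B. Applebaum, Y. Ishai, E. Kushilevitz. Cryptography with constant input locality. *J. Cryptology*, 2009.
- [AIS18] P. Ananth, Y. Ishai, A. Sahai. Private circuits: a modular approach. CRYPTO 2018.
- [Ajt11] M. Ajtai. Secure computation with information leaking to an adversary. STOC 2011.
- [BFKL93] A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.
- [CGH+22] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. Wein, I. Zadik. Statistical and computational phase transitions in group testing. COLT 2022.
- [Coo90] G. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 1990.
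- [DL93] P. Dagum, M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 1993.
- [GI12] O. Goldreich, R. Izsak. Monotone circuits: one-way functions versus pseudorandom generators. *Theory of Computing*, 2012.
- [GJP+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML 2024.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Computing*, 1999.
- [HS13] Y. Halpern, D. Sontag. Unsupervised learning of noisy-OR Bayesian networks. UAI 2013.
- [ISW03] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO 2003.
- [JJ99] T. Jaakkola, M. Jordan. Variational probabilistic inference and the QMR-DT network. *JAIR*, 1999.
- [KM98] M. Kearns, Y. Mansour. Exact inference of hidden structure from sample data in noisy-OR networks. UAI 1998.
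- [KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC 1994.
- [KSS10] J. Katz, J. S. Shin, A. Smith. Parallel and concurrent security of the HB and HB+ protocols. *J. Cryptology*, 2010.
- [Nao96] M. Naor. Evaluation may be easier than generation. STOC 1996.
- [NZ11] H. Nguyen, R. Zheng. Binary independent component analysis with OR mixtures. *IEEE Trans. Signal Processing*, 2011.
- [SMH+91] M. Shwe, B. Middleton, D. Heckerman, et al. Probabilistic diagnosis using a reformulation of the INTERNIST-1/QMR knowledge base. *Methods of Information in Medicine*, 1991.
- [vN56] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
- [Wee04] H. Wee. On pseudoentropy versus compressibility. CCC 2004.

## Appendix A. Suppressing errors and leaks. Proofs for Section 4

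### A.1 Two lemmas

**Lemma A.1.** Let $F'$ be $\delta$-sparse, with $\delta\le1$. Let $(D_u)_u$ be sets of size at most $D$, such that no element belongs to more than $\mu$ of them. Then $F=\{u:|F'\cap D_u|\ge t\}$ is $2^D\delta^{t/\mu}$-sparse.

*Proof.* If $S\subseteq F$, then $F'$ contains a subset of $\bigcup_{u\in S}D_u$ of size at least $t|S|/\mu$. There are at most $2^{D|S|}$ such subsets, and we take a union bound. ∎

Let $G$ be the graph on $[63]^2$ with edges $(i,j)\sim(i,j+1)$ for $j<63$, and $(i,j)\sim(j,i)$ for $i\ne j$. The nodes $(i,i)$ are its *terminals*. Terminals have degree at most $2$, and all other nodes have degree at most $3$.

Charge each edge to the row of one of its endpoints. Given a set $E$ of edges, call the terminal $(i,i)$ *safe* if no edge of $E$ is charged to row $i$.

**Lemma A.2.** At most $|E|$ terminals are unsafe. Any two safe terminals are joined by a path that avoids $E$.

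*Proof.* Each edge is charged to one row. For the second claim, follow row $i$ from $(i,i)$ to $(i,j)$, cross to $(j,i)$, and follow row $j$ to $(j,j)$. Every edge used is charged to row $i$ or row $j$. ∎

### A.2 Two transformations

Call a check *inner* if it contains no input. A *report* is any binary vector indexed by the checks. For a set $F$ of inner checks, a report $y$ *fits $e$ outside $F$* if $y$ agrees with $\partial x$ outside $F$ for some assignment $x$ with input part $e$.

Both transformations below keep the inputs of $\Sigma$.

**Copy.** Replace each free variable $v$ by a copy $G_v$ of $G$. Put a free variable on every node, and on every edge a check that adds its two endpoints. For each check $c\ni v$, reserve $21$ separate terminals $v^{c,1},\dots,v^{c,21}$.

Replace an inner check $c$ by the $21$ checks $c^j=\sum_{v\in c}\alpha_{cv}v^{c,j}$. Replace a check containing an input by the single check $c^1$, in which the input appears unchanged.

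**Share.** Replace each free variable $v$ by $21$ free variables $v^1,\dots,v^{21}$, its *shares*. Replace each check $c$ by a copy $G_c$ of $G$. Put a free variable, called a *mask*, on every edge, and on every node a check that adds the incident masks.

For each free $v\in c$ and each $j$, attach $v^j$ with coefficient $\alpha_{cv}$ to the check at a separate terminal of $G_c$. If $c$ contains an input, attach it with coefficient $1$ at one further terminal.

Both transformations produce parity systems and multiply the size by at most a constant. The new wiring depends only on the old wiring.

**Lemma A.3.** There is an absolute constant $D$ such that the following holds when $\Sigma'$ is $\mathrm{Copy}(\Sigma)$ or $\mathrm{Share}(\Sigma)$.

- **(a)** Each set $J'$ of variables of $\Sigma'$ determines, through the wiring alone, a set $J$ of variables of $\Sigma$. Every null assignment of $\Sigma$ vanishing on $J$ has the same input part as some null assignment of $\Sigma'$ vanishing on $J'$. An input $i$ is in $J$ exactly when $i\in J'$ or $J'$ meets a fixed set of at most $D$ free variables associated with $i$.
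- **(b)** There is a map $y'\mapsto y$ from reports of $\Sigma'$ to reports of $\Sigma$, and each set $F'$ of inner checks of $\Sigma'$ determines a set $F$ of inner checks of $\Sigma$, as follows. If $y'$ fits $e'$ outside $F'$, then $y$ fits some $e$ outside $F$. Here $e_i=e'_i$ unless $F'$ meets a fixed set of at most $D$ checks associated with $i$.
- **(c)** If the free part of $J'$ is $\delta$-sparse, and likewise $F'$, then the corresponding sets for $\Sigma$ have the following sparsity.

| | Free part of $J$ | $F$ |
|---|---|---|
| Copy | $2^D\delta$ | $2^D\delta^2$ |
| Share | $2^D\delta^2$ | $2^D\delta$ |

*Proof.* Let $D$ bound the sizes of all the local sets used below.

*Copy, leaks.* Let $J$ consist of the inputs in $J'$ and the free variables $v$ for which $G_v$ meets $J'$. Given a null assignment $z$ vanishing on $J$, put $z_v$ on every node of $G_v$ and keep the inputs. The result is null and vanishes on $J'$. Sparsity follows from Lemma A.1 with $t=\mu=1$.

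*Copy, errors.* For each free $v$, choose a labeling $o$ of the nodes of $G_v$ whose edge sums disagree with $y'$ on as few edges as possible. Let $y_c$ be the majority of the votes
$$y'_{c^j}+\sum_{v\in c\ \mathrm{free}}\alpha_{cv}\,o(v^{c,j}).$$
There is only one vote when $c$ contains an input. This map does not depend on $F'$.

Let $x'$ witness that $y'$ fits $e'$ outside $F'$, and suppose $f_v$ edge checks of $G_v$ belong to $F'$. Both $x'$ and $o$ disagree with $y'$ on at most $f_v$ edges of $G_v$. Hence $o+x'$ takes different values at the two ends of at most $2f_v$ edges. By Lemma A.2, there is a bit $x_v$ such that $o+x'=x_v$ at all but at most $2f_v$ terminals. Call the remaining terminals exceptional.

Set $x_i=e'_i$ on inputs. The $j$th vote for $c$ equals $(\partial x)_c$ unless $c^j\in F'$ or $c^j$ uses an exceptional terminal.

For an inner check $c$, let $D_c$ consist of the checks $c^j$ and the edge checks of all $G_v$ with $v\in c$. Put $F=\{c:|F'\cap D_c|\ge6\}$. If $c\notin F$, at most $10$ of its $21$ votes are wrong, so $y_c=(\partial x)_c$.

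If $c$ contains an input $i$, its vote is correct unless $F'$ meets the edge checks of some $G_v$ with $v\in c$ free. In that case redefine $x_i$ so that $(\partial x)_c=y_c$. This affects no other check. Sparsity of $F$ follows from Lemma A.1 with $t=6$ and $\mu=3$.

*Share, errors.* Let $y_c$ be the sum of $y'$ over the nodes of $G_c$. Let $F$ be the set of inner checks $c$ for which $G_c$ meets $F'$. Given a witness $x'$, let $x_v$ be the sum of the shares of $v$, and keep the inputs.

Each mask occurs twice in the sum, so $y_c=(\partial x)_c$ whenever $G_c$ avoids $F'$. If $c$ contains an input and $G_c$ meets $F'$, redefine that input as above. Sparsity follows from Lemma A.1 with $t=\mu=1$.

*Share, leaks.* For a free variable $v$, let $D_v$ consist of its shares and the masks of all $G_c$ with $c\ni v$. Put $v$ in $J$ if $|J'\cap D_v|\ge6$. Put an input in $J$ if it is in $J'$, or if $J'$ contains a mask of its check. Sparsity follows from Lemma A.1 with $t=6$ and $\mu=3$.

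In each $G_c$, define safe terminals with respect to the masks in $J'$. Let $v\notin J$ be free. Each element of $J'\cap D_v$ rules out at most one share of $v$, by being that share or by making one of its terminals unsafe. So $v$ has a share outside $J'$ whose terminals are all safe. The terminal of an input outside $J$ is also safe.

Let $z$ be a null assignment vanishing on $J$. For each free $v\notin J$, place $z_v$ on the share just chosen. Set all other shares to $0$ and keep the inputs. Since $(\partial z)_c=0$ and $c$ has at most three variables, either zero or two terminals of $G_c$ receive the value $1$, and these are safe. If there are two, set the masks to $1$ along the path given by Lemma A.2. Set all remaining masks to $0$. This assignment is null and vanishes on $J'$. ∎

### A.3 Proof of Theorem 4.3

Start from the system $\Sigma^{0}$ with inputs $e_i$, free variables $f_{ji}$ for $j\in[r]$, $i\in[s]$, and free variables $g_{ji}$ for $j\in[r]$, $i\in[s-1]$. Its checks are
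$$e_i+f_{1i},\qquad f_{ji}+f_{j+1,i}\quad(j<r),\qquad g_{j,i-1}+B_{ji}f_{ji}+g_{ji},$$
where $g_{j0}$ and $g_{js}$ are omitted. The matrix $B$ enters only through the coefficients. This system has two properties.

- **The check values determine $Be$.** The first two families give every $e_i+f_{ji}$. Summing the third family over $i$ gives $\sum_iB_{ji}f_{ji}$.
- **Every $e\in\ker B$ extends to a null assignment.** Take $f_{ji}=e_i$ and $g_{ji}=\sum_{i'\le i}B_{ji'}e_{i'}$.

Let $|\Sigma^0|$ be the total number of variables and checks. Obtain $\Sigma_B$ by applying $\lceil\log|\Sigma^0|\rceil$ rounds, each consisting of Copy followed by Share. Its size is polynomial, and its wiring depends only on $(r,s)$.

*Part (a).* Pass $J$ back to $\Sigma^0$ using Lemma A.3(a). If the resulting set contains a free variable, let $\psi(J)=[s]$, in which case the claim is trivial. Otherwise let $\psi(J)$ be the resulting set. A vector of $\ker B$ vanishing on $\psi(J)$ extends to a null assignment of $\Sigma^0$, which Lemma A.3(a) carries to $\Sigma_B$.

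*Part (b).* First change the inputs whose checks belong to $F$, so that these checks agree with $y$. Then $y$ fits the modified input outside the inner part of $F$. Pass the report and this set back to $\Sigma^0$ using Lemma A.3(b). The decoder applies the formula for $Be$ to the resulting report. It returns $0$ if the answer is not in the column space of $B$.

If the resulting set of inner checks is nonempty, let $\varphi(F)=[s]$, in which case the claim is trivial. Otherwise let $\varphi(F)$ consist of the inputs whose checks were in $F$, and those whose associated set in Lemma A.3(b) was met at some step. Only these inputs were changed.

*Part (c).* Put $\delta_0=2^{-3D-1}$. By Lemma A.3(c), passing back through one round changes a sparsity parameter $\delta'\le\delta_0$ into at most $2^{3D}\delta'^2\le\delta'/2$. In the middle of the round the parameter is at most $2^D\delta'$.

The sets reaching $\Sigma^0$ therefore contain a free variable, or an inner check, with probability at most $\delta$ each. A given input is affected at the start with probability at most $\delta$. It is affected in the $j$th backward round, for $j\ge0$, with probability at most $2D2^D\delta2^{-j}$. So $C=2+4D2^D$ works. ∎

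## Appendix B. The entropy gap. Proofs for Section 5

### B.1 Proof of Lemma 5.3

Put $\eta=(\delta/2^{10})^7$. Let $\nu_v$ be the law required of $x_v$.

*Choice of constants.* A $\mathrm{Poisson}(\lambda)$ variable is odd with probability $(1-e^{-2\lambda})/2$. Take $\lambda_{\rm in}=-\frac12\ln(1-2\nu)$, so that this probability is $\nu$ and $e^{-\lambda_{\rm in}}>\kappa$. Take $\lambda_{\rm fr}$ large, and then an integer $R_0$ large, so that for both kinds of variables
$$\mathbb P(N_v\le R_0,\ N_v\equiv b \bmod 2)>(1-\eta)\,\nu_v(b),\qquad b\in\{0,1\}. \tag{2}$$

Let $Z\sim\mathrm{Poisson}(\Lambda)$. By unimodality, the total variation distance between $Z$ and $Z+1$ is the largest point mass of $Z$. This tends to $0$ as $\Lambda\to\infty$. We may therefore choose $\Lambda$, and then $R_1$, so that
$$\sum_{z=0}^{R_1}\ \min_{0\le j\le2R_0}\mathbb P(j+Z=z)>1-\eta. \tag{3}$$
Finally take $M\ge(2R_1+1)^2/\eta$.

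The inequalities (2), (3) and $e^{-\lambda_{\rm in}}>\kappa$ are strict. They remain true when the rates vary in small open intervals. Fix any rates in these intervals.

By (2), the law of $N_v$ is a mixture of two laws. With weight $1-\eta$, we draw $b\sim\nu_v$ and then draw $N_v$ conditioned on being at most $R_0$ with parity $b$. With weight $\eta$, we use a residual law. By (3), there is a law $\mu$ on $\{0,\dots,R_1\}$ such that
$$\mathrm{Law}(j+Z)=(1-\eta)\mu+\eta\mu_j,\qquad 0\le j\le2R_0,$$
for some residual laws $\mu_j$.

*The sampler.* Flag each variable and each check independently with probability $\eta$. Call a check *clean* if neither it nor any of its variables is flagged.

Given $x$, draw $N_v$ from the conditioned law with parity $x_v$ if $v$ is unflagged, and from the residual law otherwise. Then draw the $K_c$ independently, as follows.

- If $c$ contains a flagged variable, use (1).
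- If $c$ is clean, put $K_c=(\partial x)_c+2Z'$ with $Z'\sim\mu$.
- Otherwise, write $\sum_{v\in c}\alpha_{cv}N_v=(\partial x)_c+2j$, where $0\le j\le2R_0$. Put $K_c=(\partial x)_c+2Z'$ with $Z'\sim\mu_j$.

After averaging over $x$ and the flags, the counts $(N_v)$ and $(K_c)$ have the joint law of Section 5.1. For each check, draw an independent infinite sequence of uniform bins and use its first $K_c$ terms. Say that $c$ *collides* if the first $2R_1+1$ terms are not distinct. These events have probability at most $\eta$, and are independent of each other and of the flags.

Let $J$ consist of the flagged variables and the variables of checks that are not clean. Let $F$ consist of the checks that collide or are not clean.

*Verification.* Membership of $v$ in $J$ is triggered by one of at most $10$ flags, and each flag affects at most $7$ variables. Membership of $c$ in $F$ is triggered by one of at most $5$ flags or collisions, each of which affects at most $3$ checks. By Lemma A.1, both sets are sparse with parameter $2^{10}\eta^{1/7}=\delta$. This proves (a).

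If $c\notin F$, its $K_c\le2R_1+1$ balls occupy distinct bins, and $K_c$ has parity $(\partial x)_c$. This proves (b).

Clean checks use only $(\partial x)_c$. The other checks use only variables in $J$. Hence the law of $X$ depends on $x$ only through $(\partial x,x_J)$. If $1\notin J$, then $N_1$ is used only to determine $U$. It is positive when $x_1=1$. When $x_1=0$, it is zero with probability at least $e^{-\lambda_{\rm in}}>\kappa$. This proves (c). ∎

### B.2 Proof of Theorem 5.4

Choose $\xi\in(0,1/2)$ with $4\xi+2h_2(\xi)\le c_0$. Choose $\delta\le\delta_0$ with $C\delta(1+a+1/\beta)\le\xi/2$, and apply Lemma 5.3. For every sufficiently small $q$, each of its three intervals contains a positive integer multiple of $-M^3\ln(1-q)$. Use these multiples as the rates. Lemma 5.1 then gives the network.

Let $e$ be the input part of $x$, and put $L=\psi(J)$. Since the wiring does not depend on $B$, the flags and $L$ are independent of $(B,x)$. Define the event
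$$\mathcal E=\{1\notin L,\ |L|<d\}.$$
By Theorem 4.3(c) and Markov's inequality, $\mathbb P(\mathcal E^c)\le C\delta(1+a)\le\xi$.

Put $\bar\pi=\nu\pi_1+(1-\nu)\pi_0$. On $\mathcal E$, let $U'$ be a fresh $\mathrm{Bernoulli}(\bar\pi)$ bit. Off $\mathcal E$, let $U'=U$. Then $(X,U')$ is efficiently samplable given $B$.

**Lemma B.1.** Fix $B$, the flags and $e$, and let the free variables be uniform. The law of $X$ depends on $e$ only through $(Be,e_L)$. On $\mathcal E$, the bit $U$ is $\mathrm{Bernoulli}(\pi_{e_1})$ and independent of $X$.

*Proof.* Suppose $e$ and $\tilde e$ have the same image under $B$ and agree on $L$. By Theorem 4.3(a), $e+\tilde e$ extends to a null assignment $z$ that vanishes on $J$. Adding $z$ to $x$ changes the input from $e$ to $\tilde e$, keeps the free variables uniform, and preserves $(\partial x,x_J)$. Both claims now follow from Lemma 5.3(c), since $1\notin L$ implies $1\notin J$. ∎

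**Lemma B.2.** For large $d$, there is a function $\hat e_1$ of $(B,X)$ with $\mathbb P(\hat e_1\ne e_1)\le\xi$.

*Proof.* Let $y_c$ be the parity of the number of occupied bins of $c$. By Lemma 5.3(b) and Theorem 4.3(b), $\mathrm{Dec}_B(y)=Be^*$, where $e^*$ agrees with $e$ outside $\varphi(F)$. Let $\hat e$ be any vector of weight at most $(\nu+2\beta)s$ with $B\hat e=\mathrm{Dec}_B(y)$, or $0$ if there is none. Consider three conditions.

1. $1\notin\varphi(F)$ and $|\varphi(F)|\le\beta s$. This fails with probability at most $C\delta(1+1/\beta)\le\xi/2$.
2. $|e|\le(\nu+\beta)s$. This fails with probability $o(1)$.
3. No $g\ne e$ of weight at most $(\nu+3\beta)s$ satisfies $Bg=Be$. Since $B$ is independent of $e$, this fails with probability at most $2^{h_2(\nu+3\beta)s-r}\le2^{-d}$.

Suppose all three hold. Then $|e^*|\le(\nu+2\beta)s$, so $B\hat e=Be^*$. The vector $g=\hat e+e^*+e$ has weight at most $(\nu+3\beta)s$ and satisfies $Bg=Be$. Hence $g=e$, which gives $\hat e_1=e^*_1=e_1$. ∎

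*Part (a).* We are given a challenge $(B^\circ,\sigma)$ from Observation 2.2. Note that $B^\circ$ has $r$ rows and $s-d$ columns. Draw the flags. If $\mathcal E$ fails, ignore the challenge and finish sampling honestly. Otherwise proceed as follows.

1. Choose a set $W\subseteq[s]\setminus(L\cup\{1\})$ of size $s-d$.
2. Form $B$ by placing $B^\circ$ in the columns $W$ and uniform columns elsewhere.
3. Draw the inputs outside $W$ independently from $\mathrm{Bernoulli}(\nu)$. For the inputs in $W$, use any solution of $B^\circ z=\sigma$, found by Gaussian elimination. Use $0$ if there is none.
4. Draw uniform free variables and run the sampler of Lemma 5.3. Draw $U'$ as defined above.

Suppose first that $\sigma=B^\circ e^\circ$, where $e^\circ$ has independent $\mathrm{Bernoulli}(\nu)$ coordinates. Replacing the chosen solution by $e^\circ$ changes none of $Be$, $e_L$ and $e_1$. By Lemma B.1, both $(B,X,U)$ and $(B,X,U')$ have exactly their true laws.

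Suppose next that $\sigma$ is uniform. Except with negligible probability, $B^\circ$ has full row rank. In that case, on $\mathcal E$, the vector $Be$ is uniform and independent of $B$, the flags and the inputs outside $W$. Since $L$ avoids $W\cup\{1\}$, Lemma B.1 shows that $e_1$ is independent of $(B,X)$ given the flags. So $U$ is a $\mathrm{Bernoulli}(\bar\pi)$ bit independent of $(B,X)$, exactly like $U'$. Off $\mathcal E$ the two bits are equal.

Thus the two triples are statistically close when $\sigma$ is uniform. By Observation 2.2, each is indistinguishable from its true version. This proves (a).

*Part (b).* Let $V=\mathrm{Var}(\pi_{e_1})$. Then $V\ge\nu(1-\nu)\kappa^2=2c_0$. Conditioning on whether $\mathcal E$ holds gives
$$\mathrm{Ent}(U'\mid B,X)\ge(1-\xi)h_2(\bar\pi)\ge h_2(\bar\pi)-\xi .$$
On the other hand, by Lemmas B.1 and B.2 and Fano's inequality,
$$\begin{aligned}\mathrm{Ent}(U\mid B,X)&\le \mathrm{Ent}(e_1\mid B,X)+\mathrm{Ent}(\mathbf 1_{\mathcal E})+\mathrm{Ent}(U\mid e_1,\mathbf 1_{\mathcal E})\\&\le2h_2(\xi)+\mathbb E\,h_2(\pi_{e_1})+\xi .\end{aligned}$$
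Since $h_2''\le-4$, we have $h_2(\bar\pi)-\mathbb E\,h_2(\pi_{e_1})\ge2V\ge4c_0$. The gap is therefore at least $4c_0-2\xi-2h_2(\xi)\ge2c_0$.

*Part (c).* By part (a),
$$\mathbb E(\mathcal A-U)^2\ge\mathbb E(\mathcal A-U')^2-o(1)\ge\bar\pi(1-\bar\pi)-\xi-o(1).$$
Let $\pi^*=\mathbb P(U=1\mid B,X)$. It minimizes the squared error among functions of $(B,X)$, so
$$\mathbb E(\pi^*-U)^2\le\mathbb E(\pi_{\hat e_1}-U)^2\le\mathbb E\,\pi_{e_1}(1-\pi_{e_1})+2\xi=\bar\pi(1-\bar\pi)-V+2\xi .$$
The difference of the two left-hand sides is $\mathbb E(\mathcal A-\pi^*)^2$. It is at least $V-3\xi-o(1)$, which is at least $c_0$ for large $d$. ∎

## Appendix C. Proofs of Theorems 3.1 and 3.3

### C.1 Changing the bias

Fix $p\in(0,1)$. Choose an integer $\rho$ such that Theorem 5.4 applies to $q=p^\rho$, and let $k_0$ bound the degree of the resulting network.

Replace each hidden variable $H_j$ by a block of independent $\mathrm{Bernoulli}(p)$ bits $H_{j,1},\dots,H_{j,\rho}$, and identify $H_j$ with their AND. Replace an observed variable with parents $j_1,\dots,j_f$ by the variables
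$$H_{j_1,\ell_1}\vee\dots\vee H_{j_f,\ell_f},\qquad \ell\in[\rho]^{k_0}.$$
This *lifted* network has bias $p$ and constant degree. Its number $n_0=d^{\Theta(1)}$ of observed variables does not depend on $B$.

Let the blocks $\omega_j$ be independent of each other and of everything else, each distributed as $\mathrm{Bernoulli}(p)^\rho$ conditioned on containing a zero. We may take block $j$ to be all ones if $H_j=1$, and $\omega_j$ otherwise.

The lifted observation is then a function $\Psi(z,\omega)$ of the original observation $z$. If $z_i=1$, all replacements of variable $i$ equal $1$. If $z_i=0$, they are computed from the blocks $\omega_j$ of its parents. This rule defines $\Psi$ for every binary vector $z$.

When $z_i=0$, the indices $\ell$ at which the replacement is $0$ form a nonempty product set. This set determines the blocks of the parents of $i$. Hence $\Psi(z,\omega)$ carries exactly the following information: the vector $z$, and the blocks $\omega_j$ of those hidden variables that have a child equal to $0$ in $z$. Let $b(B,z)$ be the number of these blocks. For every random $Z$ such that $(B,Z)$ is independent of $\omega$,
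$$\mathrm{Ent}(\Psi(Z,\omega)\mid B)=\mathrm{Ent}(Z\mid B)+\mathrm{Ent}(\omega_1)\,\mathbb E\,b(B,Z). \tag{4}$$

Given $B$, let $P_B$ and $Q_B$ be the laws of $\Psi((X,U),\omega)$ and $\Psi((X,U'),\omega)$. Then $P_B$ is the law of the lifted network. Both laws are efficiently samplable, and by Theorem 5.4(a) they are indistinguishable jointly with $B$.

The function $b$ is efficiently computable and polynomially bounded. So its expectations at $(X,U)$ and at $(X,U')$ differ negligibly. By (4) and Theorem 5.4(b), for large $d$,
$$\mathbb E_B\,\mathrm{Ent}(Q_B)\ge h+c_0,\qquad\text{where } h=\mathbb E_B\,\mathrm{Ent}(P_B). \tag{5}$$

### C.2 Proof of Theorem 3.1

Fix an integer $t\ge3$ with $t/(t+1)>1-\gamma$, and put $T=n_0^t$. Let $\Gamma$ be the disjoint union of the lifted networks for independent matrices $B_1,\dots,B_T$. It has $n=n_0^{t+1}$ observed variables, and $c_0T/4\ge n^{1-\gamma}$ for large $d$. Put
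$$P=P_\Gamma=\bigotimes_iP_{B_i},\qquad Q=\bigotimes_iQ_{B_i}.$$
By a hybrid argument, samples from $P$ and $Q$ are indistinguishable jointly with the matrices.

*Typical sets.* For any law $R$ on $\{0,1\}^{n_0}$ and $Z\sim R$, we have $\mathbb P(-\log R(Z)>n_0+u)\le2^{-u}$ for all $u\ge0$. Hence $\mathbb E\log^2R(Z)\le(n_0+3)^2$. Define
$$\mathcal T=\{z:P(z)\ge2^{-T(h+c_0/4)}\},\qquad \mathcal T'=\{z:Q(z)\le2^{-T(h+3c_0/4)}\}.$$
The $T$ pairs of a matrix and its sample are independent and identically distributed. By (5) and Chebyshev's inequality,
$$\mathbb E\,P(\mathcal T^c)+\mathbb E\,Q(\mathcal T'^c)\le\frac{32(n_0+3)^2}{c_0^2T}=o(1). \tag{6}$$

*An efficient test.* Let $\widehat P$ be the circuit output by the algorithm. Put $\theta=\lceil T(h+c_0/2)\rceil$, an integer that depends only on $d$ and can be hardwired. Let
$$\mathcal S=\{z:\widehat P(z)\ge2^{-\theta}\}.$$
Given the matrices and a challenge $Z$, run the algorithm and draw fresh samples $Z_1\sim P$ and $Z_2\sim Q$. Accept with probability
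$$\tfrac12+\tfrac12\mathbf 1_{\mathcal S}(Z)\big(\mathbf 1_{\mathcal S}(Z_1)-\mathbf 1_{\mathcal S}(Z_2)\big).$$
This test has advantage $\frac12\mathbb E(P(\mathcal S)-Q(\mathcal S))^2$, which must be negligible. Therefore
$$\mathbb E\,|P(\mathcal S)-Q(\mathcal S)|=o(1). \tag{7}$$
This holds whether or not $\widehat P$ is an evaluator.

*Conclusion.* If $\widehat P$ is an evaluator, then $|\mathcal S|\le2^\theta$, and so
$$Q(\mathcal S)\le Q(\mathcal T'^c)+2^{1-c_0T/4}.$$
Every $z\in\mathcal T\setminus\mathcal S$ satisfies
$$\widehat P(z)<2^{-\theta}\le2^{-c_0T/4}P(z)\le2^{-n^{1-\gamma}}P(z).$$
The probability in the theorem is therefore at most
$$\mathbb E\,P(\mathcal T^c)+\mathbb E\,|P(\mathcal S)-Q(\mathcal S)|+\mathbb E\,Q(\mathcal T'^c)+2^{1-c_0T/4}.$$
By (6) and (7), this tends to $0$. ∎

### C.3 Proof of Theorem 3.3

Take one lifted network and delete the replacements of $U$. Let $\widetilde X$ be the remaining observation. It is an efficiently computable function of $(B,X,\omega)$ and determines $X$. Since $\omega$ is independent of $(B,X,U)$,
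$$\mathbb P(U=1\mid B,\widetilde X)=\mathbb P(U=1\mid B,X).$$

The bit $U$ is a fixed function of a constant number $t$ of lifted hidden variables. Call them $Y_1,\dots,Y_t$. The sampler of the theorem draws $B$ and a uniform $j\in[t]$. It adds observed copies of $Y_1,\dots,Y_{j-1}$ to the network, and designates $Y_j$ as the variable to be diagnosed.

Suppose an efficient algorithm has mean error $\varepsilon$. We may fix its coins and truncate its output to $[0,1]$ without increasing this error. Let $\varepsilon_j$ be its mean error for the index $j$, so that $\sum_j\varepsilon_j\le t\varepsilon$.

Given $(B,\widetilde X)$, use its answers as successive conditional probabilities to define a law for $(Y_1,\dots,Y_t)$. Couple this law with the true posterior one coordinate at a time. The first disagreement occurs at coordinate $j$ with probability at most $\varepsilon_j$. So the expected total variation distance between the two laws is at most $t\varepsilon$.

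Summing over the $2^t$ patterns gives an efficient estimate of $\mathbb P(U=1\mid B,X)$ with values in $[0,1]$. Its mean absolute error, and hence its mean squared error, is at most $t\varepsilon$. By Theorem 5.4(c), $t\varepsilon\ge c_0$ for large $d$. The theorem follows with $c_1=c_0/t$. ∎
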